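\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\S{\mathbb{S}}
\def\R{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\numberwithin{equation}{section}

\title{\bf Optimal designs for regression with symmetrized hyperspherical harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crystallographic textures are estimated from series of hyperspherical harmonics that are invariant under a finite group. The uniform design is optimal without symmetry, but in general not with it. For every finite orthogonal group containing $-I$, in every dimension $m\ge3$ and for all of Kiefer's $\Phi_p$-criteria, we determine the exact order of its loss of efficiency as the order $d$ of the series grows.

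When crystal and sample both have two-fold axes, we solve the design problem to second order. The loss is asymptotically $\kappa_p\iota\, d^{-2}\log d$, where $\iota$ is the product of the two numbers of two-fold axes. The constant $\kappa_p$ is universal, and for $D$-optimality it is the integral of the logarithm of a Fredholm determinant known from the Ising model. One explicit design, built from equidistant tori around the symmetry axes, removes this loss for all finite $p$ simultaneously, and every $D$-optimal design concentrates on such tori near the axes.
\end{abstract}

\section{Introduction}

Many quantities in materials science depend on the orientation of a crystal, and hence on a point of the unit sphere in $\R^4$. They are commonly estimated by fitting a truncated series of hyperspherical harmonics. The symmetries of the crystal and of the sample make the regression function invariant under a finite group, so only the invariant, or \emph{symmetrized}, harmonics enter the model [see \cite{bunge}, \cite{mason} and \cite{patala}]. Measurements and simulations are costly, which makes the choice of design points important.

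Without symmetry this choice is well understood. The uniform distribution is optimal for all the $\Phi_p$-criteria of \cite{kiefer}. This was shown by \cite{dmp} for the ordinary sphere, by \cite{dksg} in all dimensions, and by \cite{cdk} for compact Lie groups and homogeneous manifolds. Implementable versions are obtained from quadrature formulas [see also \cite{haines}]. All these results rest on a sum rule: the squares of the orthonormal regression functions add up to a constant.

For symmetrized harmonics the sum rule usually fails. \cite{dksg} examined two models of order four with orthorhombic sample symmetry. They found that the uniform design remains optimal for the point group $1$ but not for the point group $2$, where they evaluated its efficiency numerically. Two questions remain for general groups and orders: how much is lost by ignoring the symmetry, and which design recovers the loss? We know of no earlier answers. Pluripotential theory identifies weak limits of $D$-optimal designs for polynomial models [see \cite{bblw} and \cite{bbw}], but its determinant asymptotics are too coarse to measure efficiency.

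This paper answers both questions for series of large order $d$, the first for general groups and the second for the principal crystallographic models. Section \ref{sec2} introduces the model. In Section \ref{sec3} we show that the loss of the uniform design has exact order $d^{-k}$, where $k$ is the least rank of $\gamma-I$ over the nontrivial symmetries $\gamma$. There are two exceptions. The loss vanishes for homogeneous quotients, and certain involutions produce an additional factor $\log d$.

The second exception is the typical case in crystallography. With orthorhombic sample symmetry it occurs for nine of the eleven point groups, and it is the subject of Section \ref{sec4}. For the $D$-criterion we prove that the uniform design $\sigma$ satisfies
\[
1-\eff_0(\sigma)\sim \kappa_0\,\iota\,\frac{\log d}{d^2},\qquad
\kappa_0=6\int_0^\infty\log\det(I+\cK_r)\,dr\in(2.67,\,2.77).
\]
Here $\iota$ counts pairs of two-fold axes, and $\cK_r$ is an integral operator familiar from the scaling theory of the planar Ising model [see \cite{mtw} and \cite{tw}]. We construct a design that recovers this loss. Its main ingredient is the midpoint rule, used in place of Gauss quadrature: by the classical Abel--Plana formula, its quadrature error is a \emph{positive} form on invariant functions. We also solve the example of \cite{dksg} exactly. The proof of a technical lemma is given in Appendix \ref{app}.

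\section{Optimal designs and symmetrized harmonics}\label{sec2}

\subsection{The design problem}

Let $m\ge3$, let $\sigma$ be the uniform probability measure on $\S_m=\{x\in\R^m:|x|=1\}$, and let $\Gamma\subset O(m)$ be a finite group containing $-I$. The last condition is automatic in texture analysis, where $x$ and $-x$ describe the same rotation. The order $d$ is always even. Let $\cP_d$ be the span of the hyperspherical harmonics of levels $0,2,\ldots,d$, and let $V_d$ be its subspace of $\Gamma$-invariant functions. Choose a basis $f=(f_1,\ldots,f_D)^T$ of $V_d$, orthonormal in $L^2(\sigma)$, and consider the model
\[
E[Y|x]=f^T(x)\mathbf c,\qquad x\in\S_m,
\]
with uncorrelated errors of equal variance.

A design is a probability measure $\xi$ on $\S_m$, and its information matrix is $M(\xi)=\int ff^Td\xi$. We use the same notation for signed measures. Kiefer's criteria and the corresponding efficiencies are
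\[
\Phi_p(\xi)=\Big(\frac1D\tr M(\xi)^p\Big)^{1/p},\qquad
\eff_p(\xi)=\frac{\Phi_p(\xi)}{\max_{\xi'}\Phi_p(\xi')},
\]
with $\Phi_0=(\det M)^{1/D}$. We have $M(\sigma)=I$. The discrete designs of \cite{dksg} have the same information matrix, so all statements about the efficiency of $\sigma$ apply to them. The design $\sigma$ is always $E$-optimal, because $V_d$ contains the constants. We therefore fix $p\in(-\infty,1)$.

Put $\varphi(t)=(t^p-1)/p$, with $\varphi=\log$ for $p=0$, and
\[
\Psi(\xi)=\tr\varphi(M(\xi)),\qquad \Psi^*=\max_\xi\Psi(\xi)\ge0 .
\]
If $\Psi^*/D\to0$, then $1-\eff_p(\sigma)=(1+o(1))\Psi^*/D$. The function $\psi(a)=1+\sup_{t>0}\{\varphi(t)-at\}$ is smooth and convex for $a>0$, and
\[
\psi(1)=0,\qquad\psi'(1)=-1,\qquad \psi(t^{p-1})=\varphi(t)-t^p+1 .
\]
By concavity, $\tr\varphi(M)\le\sum_i\varphi(M_{ii})$ in every orthonormal basis. Taking an eigenbasis of a positive definite matrix $A$ gives the usual duality bound
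\begin{equation}\label{dual}
\Psi(\xi)\le\tr\psi(A)+\int(f^TAf-D)\,d\xi .
\end{equation}

Positive constants $c,C$ never depend on $d$, and $\asymp$ denotes bounds in both directions. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to $\sigma$. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Note that $\|f^TAf\|_1\le\|A\|_{\rm tr}$.

\subsection{The sum rule under symmetry}

Let $\mu=m/2$. The reproducing kernel of $\cP_d$ is $K_d(x\cdot y)$, where $K_d=C_d^\mu$ is a Gegenbauer polynomial. Consequently
\begin{equation}\label{sum}
|f(x)|^2=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}K_d(x\cdot\gamma x).
\end{equation}
We have $|K_d|\le K_d(1)\asymp d^{m-1}$ on $[-1,1]$. For $d\sin\omega\ge1$,
\begin{equation}\label{szego}
K_d(\cos\omega)=\frac{c_\mu d^{\mu-1}}{\sin^\mu\omega}
\Big\{\cos\Big((d+\mu)\omega-\frac{\mu\pi}2\Big)+O\Big(\frac1{d\sin\omega}\Big)\Big\}
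\end{equation}
with $c_\mu>0$ [see \cite{szego}, Theorem 8.21.13]. Define
\[
k=\min\{\operatorname{rank}(\gamma-I):\gamma\in\Gamma,\ \gamma\ne I\},\qquad
\omega_\gamma(x)=\arccos(x\cdot\gamma x).
\]
Thus $k=m$ if $\Gamma$ acts freely. Otherwise $k$ is the codimension of the largest fixed subsphere. Let $\gamma\ne\pm I$. Since $2\sin\omega_\gamma=|x-\gamma x|\,|x+\gamma x|$, we have $\sigma(\sin\omega_\gamma\le r)\le Cr^k$, and $\sin\omega_\gamma\ge c$ if $k=m$. Hence
\begin{equation}\label{L2}
\|K_d(\cos\omega_\gamma)\|_2^2\le CK_d(1)^2d^{-k},
\end{equation}
\begin{equation}\label{L1}
\|K_d(\cos\omega_\gamma)\|_1\le CK_d(1)
\begin{cases}d^{-k},&k<\mu,\\ d^{-k}\log d,&k=\mu .\end{cases}
\end{equation}
In particular $D\sim2K_d(1)/|\Gamma|$ and $|f|^2\le CD$. The defect in the sum rule,
\[
b=|f|^2-D,
\]
has mean zero and satisfies $\|b\|_2^2\le CD^2d^{-k}$.

Dougall's formula [see \cite{aar}, Theorem 6.8.2] states that $K_d^2=\sum_{j=0}^da_jK_{2d-2j}$, where
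\[
a_j=\frac{2d+\mu-2j}{2d+\mu-j}\,
\frac{(\mu)_j(\mu)_{d-j}^2(2\mu)_{2d-j}(2d-2j)!}{j!\,(d-j)!^2(\mu)_{2d-j}(2\mu)_{2d-2j}}
\asymp d^{\mu-1}(j+1)^{\mu-1}.
\]
The integral operator with kernel $K_d(x\cdot y)^2$ therefore multiplies harmonics of even level $\ell\le2d$ by
\begin{equation}\label{B}
B_{d,\ell}=\sum_{j\le d-\ell/2}a_j\asymp d^{\mu-1}(2d-\ell+1)^\mu,
\end{equation}
and annihilates all others. If $g$ has harmonic components $g_\ell$, it follows that
\begin{equation}\label{HS}
\|M(g\sigma)\|_F^2\le\iint K_d(x\cdot y)^2g(x)g(y)\,d\sigma d\sigma
=\sum_\ell B_{d,\ell}\|g_\ell\|_2^2\le CD\|g\|_2^2 .
\end{equation}

\section{The efficiency of the uniform design}\label{sec3}

\subsection{Optimality and admissibility}

Call $\Gamma$ \emph{homogeneous} if every $\omega_\gamma$ is constant. These are the groups for which $\S_m/\Gamma$ is a homogeneous space form [see \cite{wolf}]. For them $b=0$, and \eqref{dual} with $A=I$ recovers the known optimality of $\sigma$. At the other extreme are groups containing a \emph{proper involution}, that is, an element $\gamma\ne\pm I$ with $\gamma^2=I$.

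\begin{theorem}\label{thm0}
Suppose that $\Gamma$ contains a proper involution and $D>1$. Then there is a design $\xi$ with $M(\xi)\ge I$ and $M(\xi)\ne I$. Moreover, every $\Phi_p$-optimal design is supported on a proper algebraic subset of $\S_m$.
\end{theorem}

\begin{proof}
We first show that $f^TAf$ is not constant for any $A>0$. Let $e,e'$ be unit eigenvectors of the involution with eigenvalues $1,-1$. The components of $f(e\cos\theta+e'\sin\theta)$ are even in $\theta$, so they are real polynomials in $\cos\theta$. If $f^TAf$ is constant, comparison of leading coefficients shows that they are constant. These circles cover $\S_m$, and $f(e)=f(e')$ for all $e,e'$. Hence $f$ is constant, contrary to $D>1$.

The matrices $M(g\sigma)$ with $g$ bounded and $\int g\,d\sigma=0$ form the orthogonal complement of the space of symmetric $A$ with $f^TAf$ constant. By separation, one of them is nonzero and nonnegative definite, and we take $\xi=(1+\varepsilon g)\sigma$. Finally, an optimal information matrix $M$ is positive definite, and $f^TM^{p-1}f$ is constant on the support of the design [see \cite{puk}, Chapter 7].
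\end{proof}

\subsection{The order of the loss}

\begin{theorem}\label{thm1}
Suppose that $\Gamma$ is not homogeneous. Then, as $d\to\infty$,
\[
1-\eff_p(\sigma)\asymp
\begin{cases}
d^{-k}\log d&\text{if $k=m/2$ and $\Gamma$ contains a proper involution},\\
d^{-k}&\text{otherwise}.
\end{cases}
\]
\end{theorem}

We need two auxiliary results. The first shows that a violation of the inequality in the equivalence theorem costs only its integral rather than its maximum. Write $s_\pm=\max(\pm s,0)$.

\begin{lemma}\label{repair}
Let $a^{-1}I\le A\le aI$ and $s=f^TAf-D$. For every $\delta>0$ and every design $\xi$,
\[
\Psi(\xi)+\int s_-\,d\xi\le\tr\psi(A)+C_{a,\delta}\|s_+\|_1+\delta\|s\|_1 .
\]
\end{lemma}

\begin{proof}
Let $s^*(y)$ be the supremum of $s_+$ on the cap $B(y,1/d)$, so that $s^*\le CD$. For a large constant $\Lambda$ put
\[
\tilde A=\big(A^{-1}+\Lambda D^{-1}M(s^*\sigma)\big)^{-1}.
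\]
Then $f^T(x)\tilde Af(x)$ is the maximum of
\begin{equation}\label{ratio}
\frac{g(x)^2}{1+\Lambda D^{-1}\int g^2s^*d\sigma}
\end{equation}
over $g=v^Tf$ with $v^TA^{-1}v=1$. Such a $g$ satisfies $g^2\le D+s\le CD$. If $g(x)^2>D$, Bernstein's inequality gives $g^2\ge D/2$ on $B(x,c/d)$, where also $s^*\ge s_+(x)$. For large $\Lambda$ the denominator in \eqref{ratio} is then at least $1+s_+(x)/D$. Thus $f^T\tilde Af\le\min(D,D+s)$, and \eqref{dual} yields
\[
\Psi(\xi)+\int s_-\,d\xi\le\tr\psi(\tilde A)\le\tr\psi(A)+C\|s^*\|_1 .
\]
For the last step, note that $\tilde A^{-1}$ and $A^{-1}$ have spectra in a fixed compact subset of $(0,\infty)$ and differ by at most $C\|s^*\|_1$ in trace norm.

Comparison of $s_+$ with its averages over caps of radius $\varepsilon/d$, $\varepsilon<1$, gives
\begin{equation}\label{osc}
s^*(y)\le C_\varepsilon d^{m-1}\int_{B(y,2/d)}s_+\,d\sigma+\frac\varepsilon d\sup_{B(y,2/d)}|\nabla s| .
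\end{equation}
The last supremum has integral at most $Cd\|s\|_1$, by the Sobolev inequality on caps and the $L^1$ Bernstein inequality [for the latter see \cite{daixu}]. Integrate and choose $\varepsilon$ small.
\end{proof}

The second lemma absorbs most terms of \eqref{sum} into a small change of the matrix $A$. Let $\Gamma_0$ be the set of $\gamma\in\Gamma\setminus\{\pm I\}$ that do not have both $1$ and $-1$ as eigenvalues. Let $b_0$ be the invariant function $|\Gamma|^{-1}\sum_{\gamma\in\Gamma_0}K_d(x\cdot\gamma x)$ minus its mean.

\begin{lemma}\label{absorb}
For every $\varepsilon>0$ there is a symmetric matrix $G$ with $\|G\|_{\rm op}\le\varepsilon$ and
\[
\|G\|_F^2+|\tr G|+\|f^TGf-b_0\|_1\le C_\varepsilon Dd^{-k}.
\]
\end{lemma}

\begin{proof}
For $\gamma\in\Gamma_0$, the values of $x\cdot\gamma x$ lie in a subinterval of $[-1,1]$ of half-length $\rho\in(0,1)$. Expand $K_d$ in the Chebyshev polynomials of that interval. Since $|K_d(t)|\le K_d(1)(2|t|+1)^d$ for complex $t$, Cauchy's estimate on a Bernstein ellipse bounds the $j$th coefficient by $2K_d(1)R^{-j}(\rho R+4)^d$ for every $R>1$. Choose $R$ and $\vartheta>0$ with $\rho R+4\le R^{1-3\vartheta}$. Truncating and averaging over $\Gamma$, we obtain an invariant polynomial $\tilde b$ of degree at most $2(1-2\vartheta)d$ with $\sup|\tilde b-b_0|\le Ce^{-cd}$.

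Let $d'=(1-\vartheta)d+O(1)$ be even. Put $g=\sum_\ell\tilde b_\ell/B_{d',\ell}$ and
\[
G_0(x,y)=\int K_{d'}(x\cdot z)g(z)K_{d'}(z\cdot y)\,d\sigma(z).
\]
Then $G_0(x,x)=\tilde b(x)$ and $G_0(\gamma x,\gamma y)=G_0(x,y)$. By \eqref{L2} and \eqref{B},
\[
\|G_0\|_F^2=\sum_\ell\|\tilde b_\ell\|_2^2/B_{d',\ell}\le CDd^{-k}.
\]
The symmetric kernel
\[
\frac12\sum_{\gamma\in\Gamma}G_0(x,\gamma y)\frac{K_{d-d'}(x\cdot\gamma y)}{K_{d-d'}(1)}
\]
belongs to $V_d$ in each variable. It therefore equals $f^T(x)Gf(y)$ with $\|G\|_F\le C\|G_0\|_F$. On the diagonal, the terms $\gamma=\pm I$ add up to $\tilde b$. Since $G_0(x,\gamma x)^2\le K_d(1)\|G_0(x,\cdot)\|_2^2$, the Cauchy--Schwarz inequality and \eqref{L2} bound the $L^1$ norm of every other term by
\[
CD^{1/2}\|G_0\|_F\,d^{-k/2}\le CDd^{-k}.
\]
Now replace the eigenvalues of $G$ of modulus greater than $\varepsilon$ by zero. This changes $G$ by at most $\|G\|_F^2/\varepsilon$ in trace norm. Finally, $\tr G=\int(f^TGf-b_0)\,d\sigma$.
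\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Upper bounds.} If $\gamma$ is a proper involution, the ranks of $\gamma-I$ and $-\gamma-I$ add up to $m$, so $k\le\mu$. In this case use Lemma \ref{repair} with $A=I$, together with \eqref{L1}. An element with both eigenvalues $\pm1$ has a proper involution among its powers. So if there is no proper involution, then $b=b_0$. Take $A=I-G$ with $G$ from Lemma \ref{absorb} for $\varepsilon=1/2$. Since $\tr\psi(A)\le\tr G+C\|G\|_F^2$, we obtain $\Psi^*\le CDd^{-k}$.

\emph{The lower bound $d^{-k}$.} If $|g|\le C$ and $\int g\,d\sigma=0$, then for small $\varepsilon>0$,
\begin{equation}\label{pert}
\Psi^*\ge\Psi((1+\varepsilon g)\sigma)\ge\varepsilon\int bg\,d\sigma-C\varepsilon^2\|M(g\sigma)\|_F^2 .
\end{equation}
With $g=b/D$ and \eqref{HS} this gives $\Psi^*\ge c\|b\|_2^2/D$. We must show that $\|b\|_2^2\ge cD^2d^{-k}$.

If $k<m$, let $F$ be a fixed subspace of codimension $k$. Choose a unit vector in $F$ whose stabilizer fixes $F$ pointwise. On a neighbourhood of it in $F\cap\S_m$, \eqref{sum} and \eqref{szego} give $|f|^2\ge(2-o(1))D$. By Bernstein's inequality, $b\ge D/2$ on a set of measure at least $cd^{-k}$.

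If $k=m$, then \eqref{szego} applies uniformly to all terms $\gamma\ne\pm I$. The terms with constant $\omega_\gamma$ do not contribute to $b$. Consider two of the others, with quadratic forms $t=x\cdot\gamma x$ and $t'=x\cdot\gamma'x$. If $\omega_\gamma\pm\omega_{\gamma'}$ equals a constant $a$, then
\[
(t-e^{ia}t')(t-e^{-ia}t')=|x|^4\sin^2a .
\]
The form $|x|^2$ is irreducible over $\mathbb C$ and $t$ is not a multiple of it. Hence $\sin a=0$ and $t'=\pm t$, so the two terms of \eqref{sum} coincide. In all other cases the phases $\omega_\gamma\pm\omega_{\gamma'}$ are nonconstant and analytic. By the Riemann--Lebesgue lemma, the distinct nonconstant terms, divided by $d^{\mu-1}$, are asymptotically centred and orthogonal, and their norms have positive limits. There is at least one such term, so $\|b\|_2^2\asymp d^{m-2}\asymp D^2d^{-m}$.

\emph{The logarithm.} Let $k=\mu$ and let $\gamma_0$ be a proper involution. Both its eigenspaces have dimension $\mu$. Hence $\omega=\omega_{\gamma_0}$ has density proportional to $\sin^{2\lambda}\omega$, where $\lambda=(\mu-1)/2$, and $C_j^\lambda(\cos\omega)$ is a harmonic of level $2j$. Put
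\[
h=\chi(d\sin\omega)\cos\big((d+\mu)\omega-\mu\pi/2\big),
\]
where $\chi$ is smooth and increasing, zero on $[0,1]$ and one on $[2,\infty)$. We claim that
\begin{equation}\label{coef}
\|h_{2j}\|_2\le C(1+|d-j|)^{-\lambda-1}.
\end{equation}
After normalization in $L^2(0,\pi)$, the functions $\sin^\lambda\omega\,C_j^\lambda(\cos\omega)$ are uniformly bounded. They are eigenfunctions of $\mathcal D=-\partial_\omega^2+\lambda(\lambda-1)/\sin^2\omega$ with eigenvalues $(j+\lambda)^2$. Split $h\sin^\lambda\omega$ smoothly into dyadic pieces on which $\sin\omega\asymp r\ge1/d$. Each application of $\mathcal D-(d+\mu)^2$ to such a piece costs a factor $O(d/r)$. Integration by parts thus bounds its $j$th coefficient by $C_nr^{\lambda+1}(1+r|d-j|)^{-n}$ for every $n$. Summation over $r$ proves \eqref{coef}.

Let $q$ be the product of the polynomials $\sin^2\omega_\gamma$ over $\gamma\notin\Gamma_0\cup\{\pm I,\pm\gamma_0\}$. Then $q$ does not vanish identically on the fixed sphere of $\gamma_0$. Otherwise one of these $\gamma$ would fix that sphere pointwise. As it also has the eigenvalue $-1$, the rank of $\gamma^2-I$ would be less than $k$, forcing $\gamma^2=I$ and $\gamma=\gamma_0$.

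Take $g=qh-\int qh\,d\sigma$. Multiplication by $q$ shifts levels by a bounded amount. So $\int qh\,d\sigma\to0$, and \eqref{B}, \eqref{HS} and \eqref{coef} give
\[
\|M(g\sigma)\|_F^2\le Cd^{\mu-1}\log d .
\]
By \eqref{szego}, the terms $\pm\gamma_0$ of \eqref{sum} contribute at least $cd^{\mu-1}\log d$ to $\int bg\,d\sigma$. By Lemma \ref{absorb},
\[
\Big|\int b_0g\,d\sigma\Big|\le\|G\|_F\|M(g\sigma)\|_F+Cd^{\mu-1}\le Cd^{\mu-1}\sqrt{\log d}.
\]
Each remaining term with $\gamma\ne\pm I$ contributes $o(d^{\mu-1}\log d)$, by \eqref{L1} and because $q\sin^{-\mu}\omega_\gamma$ is integrable. Now \eqref{pert} gives $\Psi^*\ge cd^{\mu-1}\log d\asymp Dd^{-k}\log d$.
\end{proof}

\section{Crystallographic symmetries}\label{sec4}

From now on $m=4$ and $\Gamma\subset SO(4)$. An element with both eigenvalues $\pm1$ is then a \emph{half-turn}, conjugate to $\operatorname{diag}(-1,-1,1,1)$. Its fixed circle is called its axis. Let
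\[
\cH=\{\pm\gamma_1,\ldots,\pm\gamma_\iota\}
\]
be the set of half-turns in $\Gamma$, and assume that $\iota\ge1$. Then $k=2$. With $N=d+2$,
\begin{equation}\label{K4}
K_d(\cosh w)=\frac{N\cosh(Nw)\sinh w-\sinh(Nw)\cosh w}{2\sinh^3w},\qquad D\sim\frac{N^3}{3|\Gamma|}.
\end{equation}

\subsection{Shell designs}

For $\gamma\in\cH$ let $\theta_\gamma$ be the distance to its axis, so that $\theta_{-\gamma}=\pi/2-\theta_\gamma$. In a basis adapted to $\gamma$ write
\[
x(\theta,\alpha,\beta)=(\sin\theta\cos\alpha,\ \sin\theta\sin\alpha,\ \cos\theta\cos\beta,\ \cos\theta\sin\beta).
\]
Under $\sigma$ the angles $\alpha,\beta$ are uniform and $\theta$ has density $\sin2\theta$ on $[0,\pi/2]$. Put
\[
L=\lceil\log^3N\rceil,\qquad N'=N+4\iota L .
\]
Let $\rho_\gamma=\rho_{-\gamma}$ be the measure that spreads the mass $(\pi/N')\s2\theta_j$ uniformly over each of the tori
\[
\theta_\gamma=\theta_j=(j-\tfrac12)\pi/N',\qquad j=1,\ldots,N'/2 .
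\]
To combine the tori belonging to different axes, use the polynomials
\[
q_{\pm\gamma_i}(x)=(x\cdot\gamma_ix)^{2L}\prod_{l\ne i}\big(1-(x\cdot\gamma_lx)^{2L}\big)^2 .
\]
They have degree at most $2(N'-N)$ and satisfy $\sum_iq_{\gamma_i}\le1$ on $\S_4$. Each $q_\gamma$ is the square of a $\gamma$-invariant polynomial. The \emph{shell design} $\xi_d$ is the normalization of
\[
\tilde\xi_d=\sum_{i=1}^\iota q_{\gamma_i}\rho_{\gamma_i}+\Big(1-\sum_{i=1}^\iota q_{\gamma_i}\Big)\sigma .
\]
It does not depend on $p$. It can be implemented with $O(d^3)$ support points and the same information matrix: replace each torus by an equidistant $2N'\times2N'$ grid, and $\sigma$ by the product design of order $N'$ of \cite{dksg}.

To compute $M(\tilde\xi_d)$, consider the complex points $x(it,\alpha,\beta)$, $t>0$, at which real $\gamma$-invariant polynomials take real values. Let $\nu_\gamma$ be the measure on these points with uniform angles and with density
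\[
\frac{2\sinh2t}{e^{2N't}+1}
\]
in $t$. Let $F$ be a polynomial of degree less than $2N'-2$. Its average over $\alpha,\beta$ is a polynomial $\bar F$ in $\cos2\theta$. The Abel--Plana formula for the midpoint rule [see \cite{olver}, Chapter 8], applied to $\bar F\sin2\theta$ on $[0,\pi/2]$, reads
\begin{equation}\label{AP}
\int F\,d\rho_\gamma=\int F\,d\sigma+\int F\,d(\nu_\gamma+\nu_{-\gamma}).
\end{equation}
In the corresponding formula for the trapezoidal rule, the last term has a minus sign and $e^{2N't}+1$ is replaced by $e^{2N't}-1$. Hence, if $F$ is the square of a $\pm\gamma$-invariant polynomial,
\begin{equation}\label{AP2}
0\le\int F\,d(\nu_\gamma+\nu_{-\gamma})\le\int F\,d\sigma .
\end{equation}
Identifying matrices with operators on $V_d$, we conclude that
\begin{equation}\label{E}
M(\tilde\xi_d)=I+E,\qquad
\langle Eg,g\rangle=\sum_{\gamma\in\cH}\int q_\gamma g^2d\nu_\gamma,\qquad 0\le E\le I .
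\end{equation}
As a function of $\theta$, $q_\gamma$ is a trigonometric polynomial bounded by one. Thus $q_\gamma\le e^{2(N'-N)t}$ at $\theta=it$, and \eqref{AP} shows that $\tilde\xi_d$ has mass $1+O(N^{-2})$.

\subsection{Optimality of the shell designs}

For $r>0$ let $\cK_r$ be the operator on $L^2(0,\infty)$ with kernel
\[
\frac{e_r(\tau)e_r(\tau')}{\pi(\tau+\tau')},\qquad e_r(\tau)=\exp\Big(-\frac r4\Big(\tau+\frac1\tau\Big)\Big).
\]
It is of trace class, and $0\le\cK_r\le I$ by Hilbert's inequality. For $F\in C^1[0,1]$ with $F(0)=0$ define
\[
\langle F\rangle=\int_0^\infty\tr F(\cK_r)\,dr,\qquad m_j=\langle t^j\rangle,\qquad
\kappa_p=6\langle\varphi(1+t)\rangle .
\]
The substitution $\tau=e^y$ gives
\[
m_1=\int_\R\frac{dy}{2\pi\cosh y}=\frac12,\qquad
m_2=\iint_{\R^2}\frac{dy\,dy'}{8\pi^2\cosh\frac{y+y'}2\,\cosh^3\frac{y-y'}2}=\frac18 .
\]
So $\kappa_p$ is three times the mean of $\varphi(1+t)/t$ under a distribution on $[0,1]$ with mean $1/4$. Convexity gives $2.67<\kappa_0<2.77$ for the $D$-criterion and $2.4\le\kappa_{-1}\le2.625$ for the $A$-criterion. Finally, put
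\[
\theta_-=\frac{\log N}N,\qquad\theta_+=\frac1{\log^4N},\qquad
\eta_\gamma=\frac{N}{2|\Gamma|\theta_\gamma^2}\,1_{[\theta_-,\theta_+]}(\theta_\gamma),\qquad
\eta=\sum_{\gamma\in\cH}\eta_\gamma .
\]

\begin{theorem}\label{thm2}
Let $p\in(-\infty,1)$ and $d\to\infty$.
\begin{itemize}
\item[(i)] The uniform design satisfies
\[
1-\eff_p(\sigma)=(\kappa_p\,\iota+o(1))\frac{\log d}{d^2}.
\]
\item[(ii)] The shell design satisfies $1-\eff_p(\xi_d)=o(d^{-2}\log d)$.
\item[(iii)] Near the axes, every $D$-optimal design $\xi_d^*$ concentrates on the tori $N\theta_\gamma\in\pi/2+\pi\mathbb Z$, in the sense that
\[
\sum_{\gamma\in\cH}\int\cos^2(N\theta_\gamma)\,\eta_\gamma\,d\xi_d^*=o\Big(\int\eta\,d\xi_d^*\Big).
\]
\end{itemize}
\end{theorem}

The proof starts from a single axis. Define the operator $E_\gamma$ on $\cP_d$ by
\[
\langle E_\gamma g,g\rangle=\int\Big(\frac{g+g\circ\gamma}2\Big)^2d\nu_\gamma .
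\]
By \eqref{AP2}, $0\le E_\gamma\le I$. Write $E_\gamma^j(x,x')$ for the integral kernel of its $j$th power. The following lemma is proved in the appendix.

\begin{lemma}\label{key}
Fix $j\ge1$ and $(\alpha',\beta')\notin(\pi\mathbb Z)^2$. Let $x=x(\theta,\alpha,\beta)$ and $x'=x(\theta,\alpha+\alpha',\beta+\beta')$. Uniformly for $\theta\in[\theta_-,\theta_+]$,
\[
E_\gamma^j(x,x)=\frac N{8\theta^2}\big(m_j-m_{j+1}\cos2N\theta+o(1)\big),\qquad
E_\gamma^j(x,x')=o\Big(\frac N{\theta^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $\cL=N\log N$. We write $\approx$ if two numbers differ by $o(\cL)$, two functions differ by $o(\cL)$ in $L^1(\sigma)$, or two operators differ by $o(\cL)$ in trace norm. We have
\begin{equation}\label{eta}
\int\eta\,d\sigma\sim\frac{2\iota\cL}{|\Gamma|}\sim6\iota D\frac{\log d}{d^2}.
\end{equation}

\emph{Step 1: separation of the axes.} The trace of $E_\gamma$ is
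\[
\int_0^\infty\big(K_d(1)+K_d(\cosh2t)\big)\frac{\sinh2t}{e^{2N't}+1}\,dt .
\]
By \eqref{K4}, the integrand is $(1+o(1))N/(8t)$ on $[\theta_-,\theta_+]$. The rest of the integral is $O(N\log\log N)$, even after the integrand is multiplied by $e^{2(N'-N)t}$. In particular $\tr E_\gamma\sim\cL/8$.

On the axis of $\gamma$, the polynomial $q_\gamma$ tends to one outside a finite set. Since $(N'-N)\theta_+\to0$, its value at $\theta=it$ with $t\le\theta_+$ differs from that at $\theta=0$ by $o(1)$. Replacing $q_\gamma$ by one in \eqref{E} therefore gives
\[
E\approx\sum_{\gamma\in\cH}E_\gamma\Big|_{V_d}.
\]
The sum preserves $V_d$, because conjugation by $\Gamma$ permutes its terms.

By Lemma \ref{key}, the integral of $E_\gamma(x,x)$ over $\theta_-\le\theta_\gamma\le\theta_+$ is also asymptotic to $\cL/8$. So the integral over the complement is $o(\cL)$. The same holds for $E_\gamma^j(x,x)\le E_\gamma(x,x)$. Distinct axes meet in at most two points. Hence, for $\gamma'\ne\gamma$ in $\cH$ and $U=\{\theta_{\gamma'}\le\theta_\gamma\}$,
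\begin{equation}\label{sep}
\int_UE_\gamma(x,x)\,d\sigma+\int_{U^c}E_{\gamma'}(x,x)\,d\sigma=o(\cL).
\end{equation}
It follows that
\[
\|E_\gamma E_{\gamma'}\|_{\rm tr}\le\|E_\gamma1_U\|_F\|E_{\gamma'}\|_F+\|E_\gamma\|_F\|1_{U^c}E_{\gamma'}\|_F=o(\cL).
\]
All these operators are uniformly bounded, so $E^j\approx\sum_\gamma E_\gamma^j|_{V_d}$ for every $j\ge1$.

\emph{Step 2: the value of the shell design.} By Step 1,
\[
f^TE^jf\approx\frac1{|\Gamma|}\sum_{\gamma\in\cH}\sum_{\delta\in\Gamma}E_\gamma^j(x,\delta x).
\]
The four elements $\delta=\pm I,\pm\gamma$ each contribute $E_\gamma^j(x,x)$. All other terms are $\approx0$. If $\delta$ moves the axis of $\gamma$, this follows from \eqref{sep} and
\[
E_\gamma^j(x,\delta x)^2\le E_\gamma(x,x)E_{\delta^{-1}\gamma\delta}(x,x).
\]
If $\delta$ preserves the axis, it preserves $\theta$ and acts by $(\alpha,\beta)\mapsto(\alpha_0\pm\alpha,\beta_0\pm\beta)$. For almost every $(\alpha,\beta)$ the displacement lies outside $(\pi\mathbb Z)^2$. The second part of Lemma \ref{key} and dominated convergence then apply.

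The first part of the lemma now gives, for $F(t)=t^j$,
\begin{equation}\label{diag}
f^TF(E)f\approx\sum_{\gamma\in\cH}\eta_\gamma\big(\langle F\rangle-\langle tF\rangle\cos2N\theta_\gamma\big),\qquad
\tr F(E)\approx\langle F\rangle\int\eta\,d\sigma .
\end{equation}
Since $\tr E=O(\cL)$, uniform approximation of $F(t)/t$ by polynomials extends \eqref{diag} to all $F\in C^1[0,1]$ with $F(0)=0$. Normalizing $\tilde\xi_d$ changes $\Psi$ by $O(D/N^2)=O(N)$. Hence
\begin{equation}\label{low}
\Psi^*\ge\Psi(\xi_d)\approx\langle\varphi(1+t)\rangle\int\eta\,d\sigma .
\end{equation}

\emph{Step 3: no design is better.} By \eqref{K4}, for $\gamma\in\cH$ and $\theta=\theta_\gamma$,
\[
K_d(x\cdot\gamma x)=-\frac{N\cos2N\theta}{2\sin^22\theta}+O(\sin^{-3}2\theta),
\]
and this function has mean $N/2$. Take $G$ from Lemma \ref{absorb} with $\varepsilon=2^{p-3}$. Then \eqref{sum} gives
\begin{equation}\label{bG}
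b-f^TGf\approx-m_1\sum_{\gamma\in\cH}\eta_\gamma\cos2N\theta_\gamma .
\end{equation}

Next let $T=M(\eta\sigma)/D$. We have $\|T\|_{\rm op}\le\sup\eta/D\to0$ and $\|\eta\|_2=O(N^2/\log N)$, so $\|T\|_F^2=O(N)$ by \eqref{HS}. We claim that $f^TTf\approx\eta$. By invariance of $\eta$,
\[
\|f^TTf-\eta\|_1\le\frac{\|b\|_2\|\eta\|_2}D+\frac1D\iint K_d(x\cdot y)^2|\eta(x)-\eta(y)|\,d\sigma d\sigma .
\]
The first term is $O(N)$. The function $\eta$ is even and has total variation $O(N^2/\log N)$. The mean of $|\eta(x)-\eta(y)|$ over pairs at distance $\omega$ is thus $O(N^2\sin\omega/\log N)$. Also $\int K_d(\cos\omega)^2\sin^3\omega\,d\omega=O(N^2\log N)$. So the second term is $O(N)$ as well.

Put
\[
A_1=(I+E)^{p-1},\qquad a=\langle(1+t)^p-1\rangle,\qquad A=A_1-aT-G .
\]
For large $d$ the spectrum of $A$ lies in a fixed compact subset of $(0,\infty)$. Combine \eqref{bG} with \eqref{diag} for $F=(1+t)^{p-1}-1$. Since $\langle F\rangle-a=-\langle t(1+t)^{p-1}\rangle$, we obtain
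\begin{equation}\label{s}
s:=f^TAf-D\approx-\big\langle t(1+t)^{p-1}\big\rangle\sum_{\gamma\in\cH}\eta_\gamma\,(1+\cos2N\theta_\gamma).
\end{equation}
The right-hand side is nonpositive. Thus $\|s_+\|_1=o(\cL)$ and $\|s\|_1=O(\cL)$.

By convexity of $\psi$ and $\psi'(1)=-1$,
\[
\tr\psi(A)\le\tr\psi(A_1)+\tr(A_1-A)+C\|A-I\|_F\|A-A_1\|_F .
\]
The last term is $O(\sqrt{\cL N})$, and $\tr(A_1-A)\approx a\int\eta\,d\sigma$. By \eqref{diag},
\[
\tr\psi(A_1)\approx\big(\langle\varphi(1+t)\rangle-a\big)\int\eta\,d\sigma .
\]
Lemma \ref{repair}, with $\delta$ arbitrarily small, now yields uniformly in $\xi$
\begin{equation}\label{up}
\Psi(\xi)+\int s_-\,d\xi\le\langle\varphi(1+t)\rangle\int\eta\,d\sigma+o(\cL).
\end{equation}
Together with \eqref{eta} and \eqref{low}, this proves (i) and (ii).

\emph{Step 4: concentration.} Let $p=0$. We first bound the local mass of $\xi_d^*$, adapting the classical separation argument for Fekete points [see, for example, \cite{marzo}]. If $x$ is a support point, the equivalence theorem shows that $g=f^T(x)M(\xi_d^*)^{-1}f$ satisfies $|g|\le g(x)=D$ and $\int g^2d\xi_d^*=D$. By Bernstein's inequality, $\xi_d^*(B(x,1/(2d)))\le4/D$. Every cap of radius $1/d$ therefore has mass at most $C/D$.

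Let $h$ be the difference of the two sides of \eqref{bG} or of \eqref{s}. Arguing as in \eqref{osc},
\[
\int|h|\,d\xi_d^*\le C\int\sup_{B(y,1/d)}|h|\,d\sigma(y)\le C_\varepsilon\|h\|_1+C\varepsilon\cL+O(N),
\]
where $O(N)$ accounts for the jumps of the $\eta_\gamma$. So both relations also hold in $L^1(\xi_d^*)$. By \eqref{low} and \eqref{up}, $\int s_-\,d\xi_d^*=o(\cL)$, and \eqref{s} shows that the left-hand side in (iii) is $o(\cL)$. On the other hand, \eqref{dual} with $A=I-G$ and \eqref{bG} give
\[
c\cL\le\Psi^*\le m_1\int\eta\,d\xi_d^*+o(\cL).
\]
This proves (iii).
\end{proof}

\begin{example}
Let $G_1,G_2\subset SO(3)$ be the rotation groups of the sample and the crystal. Then $\Gamma$ consists of the maps $x\mapsto ux\bar v$, where the unit quaternions $u,v$ represent elements of $G_1,G_2$. The group is homogeneous exactly when one of $G_1,G_2$ is trivial, and it acts freely exactly when their orders are coprime. Moreover $\iota=\iota_1\iota_2$, where $\iota_j$ is the number of two-fold axes of $G_j$. Theorems \ref{thm1} and \ref{thm2} thus cover all cases:
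\begin{center}
\begin{tabular}{|l|l|}
\hline
Symmetry groups&$1-\eff_p(\sigma)$\\ \hline
$G_1$ or $G_2$ trivial&$0$\\
both nontrivial, coprime orders&$\asymp d^{-4}$\\
$\gcd(|G_1|,|G_2|)$ odd and greater than one&$\asymp d^{-2}$\\
both of even order&$\sim\kappa_p\,\iota_1\iota_2\,d^{-2}\log d$\\ \hline
\end{tabular}
\end{center}
For an orthorhombic sample, the point group $1$ belongs to the first row and the point group $3$ to the second. The groups $2$, $222$, $4$, $422$, $32$, $6$, $622$, $23$, $432$ belong to the last row, with $\iota=3,9,3,15,9,3,21,9,27$, respectively.
\end{example}

The relative error in Theorem \ref{thm2} may decay only logarithmically, so the theorem should not be used as a numerical approximation for small $d$. We do not know the optimal designs in closed form for general $d$. The model considered by \cite{dksg} can, however, be solved exactly.

\begin{example}
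Take an orthorhombic sample, the point group $2$ and $d=4$, so that $D=7$. In terms of the rotation matrix $R$, the nonconstant regression functions are $\sqrt5\tr(XRYR^T)$. Here $Y$ runs through an orthonormal basis of the traceless diagonal matrices, and $X$ through
\[
\frac{\operatorname{diag}(-1,-1,2)}{\sqrt6},\qquad
\frac{\operatorname{diag}(1,-1,0)}{\sqrt2},\qquad
\frac{e_1e_2^T+e_2e_1^T}{\sqrt2}.
\]
Let $u=\sum_iR_{3i}^4\le1$. The squares of the first two functions add up to $\frac52(3u-1)$, and those of the other four to $\frac52(1+u)$.

Give equal weights to the nine rotations $R_z^jP^l$, $j,l=0,1,2$, where $R_z$ is the rotation by $\pi/3$ about $e_3$ and $P$ permutes the coordinates cyclically. This design has information matrix
\[
M=\operatorname{diag}\big(1,\tfrac52I_2,\tfrac54I_4\big).
\]
The function $f^TM^{p-1}f$ is an increasing function of $u$, and $u=1$ on the support. By the equivalence theorem, the design is $\Phi_p$-optimal for every $p$. The $D$-efficiency of the uniform design is therefore
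\[
(2^{10}/5^6)^{1/7}=0.6775\ldots,
\]
which is lower than the value $0.81$ obtained by numerical search in \cite{dksg}.
\end{example}

\appendix
\section{A technical result}\label{app}

\subsection{Proof of Lemma \ref{key}}

By rotational symmetry assume that $x=x(\theta,0,0)$. It suffices to consider an arbitrary sequence $\theta=\theta(N)\in[\theta_-,\theta_+]$. Then $\theta\to0$, $N\theta\to\infty$ and $(N'-N)\theta\to0$. Put
\[
K^+(x,y)=\tfrac12\big\{K_d(x\cdot y)+K_d(\gamma x\cdot y)\big\}.
\]
This kernel is $\pi$-periodic in the angles, so we let $\nu_\gamma$ live on $|\alpha|,|\beta|\le\pi/2$ with angular measure $d\alpha\,d\beta/\pi^2$. If $J:\cP_d\to L^2(\nu_\gamma)$ maps $g$ to $(g+g\circ\gamma)/2$, then $E_\gamma=J^*J$. The operator $S=JJ^*$ has kernel $K^+$ and norm at most one, and
\begin{equation}\label{A1}
E_\gamma^j(x,x')=\big\langle S^{j-1}K^+(x,\cdot),K^+(x',\cdot)\big\rangle_{L^2(\nu_\gamma)} .
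\end{equation}

\medskip\noindent
\emph{Rescaling.} For $y=x(it,\alpha,\beta)$ set
\[
t=\theta\tau,\qquad\alpha=u/\sqrt{N\theta},\qquad\beta=v\sqrt{\theta/N}.
\]
Embed $L^2(\nu_\gamma)$ isometrically in $L^2(d\tau\,du\,dv)$ by multiplying with the square root of the density. Locally uniformly, this factor is
\begin{equation}\label{A2}
(1+o(1))\frac{2\theta\sqrt\tau}{\pi\sqrt N}\,e^{-N\theta\tau}.
\end{equation}
Let $z=\pm i$, or $z=\pm\tau'$ with $\tau'$ in a compact subset of $(0,\infty)$. Put $x_z=x(-i\theta z,0,0)$. Thus $x_i=x$ and $\gamma x_z=x_{-z}$. Write
\[
\zeta=x_z\cdot y=\cosh(\theta z)\cosh t\cos\beta+\sinh(\theta z)\sinh t\cos\alpha=\cosh w,
\]
with $w=w_1+iw_2$ and $w_1\ge0$. For $z=\pm i$ or $z=\tau'$, Taylor expansion gives
\[
Nw=N\theta(z+\tau)-\frac{v^2+z\tau u^2}{2(z+\tau)}+o(1).
\]
By \eqref{K4}, $K_d(\zeta)\sim Ne^{Nw}/(4w^2)$. After the embedding, therefore,
\begin{equation}\label{A3}
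\frac{\theta e^{-N\theta z}}{\sqrt N}K_d(x_z\cdot y)\longrightarrow
h_z(\tau,u,v):=\frac{\sqrt\tau}{2\pi(z+\tau)^2}\exp\Big(-\frac{v^2+z\tau u^2}{2(z+\tau)}\Big)
\end{equation}
pointwise.

\medskip\noindent
\emph{Convergence in $L^2$.} Put $t_0=t+\theta|\operatorname{Re}z|$ and $Q=t^2+\theta^2+\beta^2$. We claim that $w_1\le t_0$ always, and that for $t\le1$,
\begin{equation}\label{A4}
t_0-w_1\ge c\,t(\beta^2+\theta^2\alpha^2)/Q .
\end{equation}
For $z=\pm i$, comparison of the real and imaginary parts of $\zeta$ gives
\[
\cos^2\theta\sin^2\beta+\sin^2\theta\sin^2\alpha
=(\sinh^2t-\sinh^2w_1)\Big(\frac{\cos^2w_2}{\cosh^2t}+\frac{\sin^2w_2}{\sinh^2t}\Big).
\]
Hence $w_1\le t$. Then $\cos w_2\ge\cos\theta\cos\beta$, so $\sin^2w_2\le\theta^2+\beta^2$, and \eqref{A4} follows. For $z=\pm\tau'$, the number $\zeta$ is real and $|\zeta|\le\cosh t_0-c(\beta^2+t\theta\alpha^2)$. For $t\le1$ this gives
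\[
t_0-w_1\ge c\min\{t_0,(\beta^2+t\theta\alpha^2)/t_0\},
\]
which implies \eqref{A4} because $t_0\asymp t+\theta$.

The Bernstein--Walsh inequality gives $|K_d(\zeta)|\le CN^3e^{Nw_1}$. Since $N'-N\ge\log^3N$, the region $t\ge1/\log N$ contributes less than any power of $1/N$ to all normalized integrals below. For $t\le1$, \eqref{K4} also gives $|K_d(\zeta)|\le CNe^{Nw_1}/|1-\zeta^2|$. We deduce that
\begin{equation}\label{A5}
|K_d(\zeta)|e^{-Nt_0}\le\frac{CN}Q\,e^{-N(t_0-w_1)/2}.
\end{equation}
To see this, fix a small $c_0>0$ and distinguish three cases. If $t_0^2\le c_0Q$, then $|\operatorname{Re}\zeta|\le1-cQ$ and so $|1-\zeta^2|\ge cQ$. If $t_0^2>c_0Q$ and $w_1\ge t_0/2$, then $|1-\zeta^2|\ge\sinh^2w_1\ge cQ$. In the remaining case, $N^3e^{-N(t_0-w_1)/2}\le N^3e^{-Nt_0/4}\le CN/Q$.

Now $d\nu_\gamma\le Cte^{-2Nt}dt\,d\alpha\,d\beta$ for $t\le1$. By \eqref{A4} and \eqref{A5}, the region $|\beta|\ge t+\theta$ contributes at most
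\[
\frac{C\theta^2}N\int_0^\infty\!\!\int_\theta^\infty N^2\beta^{-4}e^{-cNt}\,t\,d\beta\,dt\le\frac C{N\theta}\longrightarrow0
\]
to the squared norm of the left-hand side of \eqref{A3}. On the region $|\beta|\le t+\theta$, its squared modulus is dominated by the integrable function
\[
\frac{C\tau}{(1+\tau^2)^2}\exp\Big(-\frac{c\tau(u^2+v^2)}{1+\tau^2}\Big).
\]
So \eqref{A3} holds in $L^2$, with norms bounded uniformly in $\tau'$. The same bounds apply to $\theta N^{-1/2}e^{-N\theta\tau'}K_d(x_{-\tau'}\cdot y)$. This function tends to zero in $L^2$, because here $N(t_0-w_1)\to\infty$ pointwise.

We draw three conclusions. First, since $h_{-i}=\overline{h_i}$,
\[
\frac\theta{\sqrt N}K^+(x,\cdot)-\operatorname{Re}(e^{iN\theta}h_i)\longrightarrow0\quad\text{in }L^2 .
\]
Second, by \eqref{A2} and translation invariance in the angles, the columns of the kernel of $S$ converge in $L^2$, locally boundedly, to those of
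\[
\pi^{-1}\sqrt{\tau'}\,h_{\tau'}(\tau,u-u',v-v').
\]
Testing on continuous functions of compact support and using $\|S\|_{\rm op}\le1$, we see that $S$ converges strongly to the operator $S_\infty$ with this kernel. Third, $\theta N^{-1/2}K^+(x',\cdot)$ tends weakly to zero, because it is an angular translate of $\theta N^{-1/2}K^+(x,\cdot)$ whose centre escapes to infinity in $(u,v)$.

By \eqref{A1}, this proves the second assertion of the lemma. It also gives
\begin{equation}\label{A6}
E_\gamma^j(x,x)=\frac N{2\theta^2}\Big\{R_{i,-i}+\operatorname{Re}\big(e^{2iN\theta}R_{i,i}\big)+o(1)\Big\},
\end{equation}
where $R_{z,z'}=\int(S_\infty^{j-1}h_z)\,h_{z'}\,d\tau\,du\,dv$.

\medskip\noindent
\emph{The constants.} Take the Fourier transform in $(u,v)$, with dual variables $(k_1,k_2)$. Put $r=2|k_1k_2|$ and $\varrho=|k_2/k_1|$. A Gaussian integral gives
\[
\widehat h_z(\tau)=\frac{e_r(\varrho z)e_r(\varrho\tau)}{\sqrt z\,(z+\tau)},
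\]
with the principal square root. After the unitary dilation that takes $\varrho\tau$ as new variable, $S_\infty$ acts on each fibre as $\cK_r$. The measure $dk_1dk_2$ on $\R^2$ has image $dr\,d\varrho/\varrho$. By Plancherel's theorem,
\[
R_{z,z'}=\frac1{4\pi^2}\int_0^\infty\tr(\cK_r^{j-1}W_r)\,dr,
\]
where $W_r$ has kernel
\[
\frac{e_r(\tau)e_r(\tau')}{\sqrt z\sqrt{z'}}\int_0^\infty\frac{e_r(\varrho z)e_r(\varrho z')}{(\varrho z+\tau)(\varrho z'+\tau')}\,d\varrho .
\]
The exchange of integrals is justified because $h_{\pm i}\in L^2$.

For $(z,z')=(i,-i)$ the numerator equals one. Only the part of the integral that is symmetric in $\tau,\tau'$ matters, and it equals $\pi/(\tau+\tau')$. So $W_r$ may be replaced by $\pi^2\cK_r$, and $R_{i,-i}=m_j/4$.

For $z=z'=i$, use $i\varrho$ as the variable of integration and rotate the contour to the positive real axis. This is allowed because $|e_r|\le1$ in the right half-plane. It gives $W_r=-\pi^2\cK_r^2$, and so $R_{i,i}=-m_{j+1}/4$. Substitution in \eqref{A6} completes the proof. \qed

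\begin{thebibliography}{99}
\bibitem[Andrews et al.(1999)]{aar} Andrews, G. E., Askey, R. and Roy, R. (1999). \emph{Special Functions}. Cambridge University Press.
\bibitem[Berman et al.(2011)]{bbw} Berman, R., Boucksom, S. and Witt Nystr\"om, D. (2011). Fekete points and convergence towards equilibrium measures on complex manifolds. \emph{Acta Math.} 207, 1--27.
\bibitem[Bloom et al.(2010)]{bblw} Bloom, T., Bos, L., Levenberg, N. and Waldron, S. (2010). On the convergence of optimal measures. \emph{Constr. Approx.} 32, 159--179.
\bibitem[Bunge(1993)]{bunge} Bunge, H. J. (1993). \emph{Texture Analysis in Materials Science}. Cuvillier.
\bibitem[Chakraborty et al.(2024)]{cdk} Chakraborty, S., Dette, H. and Kroll, M. (2024). Optimal designs for regression on Lie groups. arXiv:2410.00429.
\bibitem[Dai and Xu(2013)]{daixu} Dai, F. and Xu, Y. (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.
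\bibitem[Dette et al.(2017)]{dksg} Dette, H., Konstantinou, M., Schorning, K. and G\"osmann, J. (2017). Optimal designs for regression with spherical data. arXiv:1710.10526.
\bibitem[Dette et al.(2005)]{dmp} Dette, H., Melas, V. B. and Pepelyshev, A. (2005). Optimal designs for three-dimensional shape analysis with spherical harmonic descriptors. \emph{Ann. Statist.} 33, 2758--2788.
\bibitem[Haines(2024)]{haines} Haines, L. M. (2024). Optimal designs for spherical harmonic regression. arXiv:2411.13356.
\bibitem[Kiefer(1974)]{kiefer} Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.} 2, 849--879.
\bibitem[Marzo and Ortega-Cerd\`a(2010)]{marzo} Marzo, J. and Ortega-Cerd\`a, J. (2010). Equidistribution of Fekete points on the sphere. \emph{Constr. Approx.} 32, 513--521.
\bibitem[Mason and Schuh(2008)]{mason} Mason, J. K. and Schuh, C. A. (2008). Hyperspherical harmonics for the representation of crystallographic texture. \emph{Acta Mater.} 56, 6141--6155.
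\bibitem[McCoy et al.(1977)]{mtw} McCoy, B. M., Tracy, C. A. and Wu, T. T. (1977). Painlev\'e functions of the third kind. \emph{J. Math. Phys.} 18, 1058--1092.
\bibitem[Olver(1974)]{olver} Olver, F. W. J. (1974). \emph{Asymptotics and Special Functions}. Academic Press.
\bibitem[Patala et al.(2012)]{patala} Patala, S., Mason, J. K. and Schuh, C. A. (2012). Improved representations of misorientation information for grain boundary science and engineering. \emph{Prog. Mater. Sci.} 57, 1383--1425.
\bibitem[Pukelsheim(2006)]{puk} Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM.
\bibitem[Szeg\H o(1975)]{szego} Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\bibitem[Tracy and Widom(1996)]{tw} Tracy, C. A. and Widom, H. (1996). Fredholm determinants and the mKdV/sinh-Gordon hierarchies. \emph{Comm. Math. Phys.} 179, 1--9.
\bibitem[Wolf(2011)]{wolf} Wolf, J. A. (2011). \emph{Spaces of Constant Curvature}, 6th ed. AMS Chelsea.
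\end{thebibliography}

\end{document}
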